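\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\yb}{\bar{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[The limit in time in the nonsmooth maximum principle]
{The Limit in Time in the Nonsmooth Maximum Principle with State Constraints -- Sharp Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 49K15; Secondary: 49J52.}
\keywords{maximum principle, state constraints, hybrid subdifferential, counterexamples.}

\begin{document}

\begin{abstract}
In nonsmooth maximum principles, a state constraint $h(t,x)\le0$ enters through a
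subdifferential that involves limits in $t$ as well as in $x$. We ask how regular $h$ must be
in $t$ for the partial Clarke subdifferential to serve instead. For Lipschitz data, no bounds
on the time derivatives of $h$ suffice unless they force $h$ to be a polynomial in $t$. For
variational problems of order $k$ with a $C^{1,1}$ integrand, inactive mixed constraints and a
qualified constraint on the position, the replacement is always possible at interior times if
and only if the concave modulus of continuity $\sigma$ prescribed for $\partial_t^{2k-1}h$
satisfies $\int_0^1(\delta^{2k-1}\sigma(\delta))^{-1/2k}\,d\delta=\infty$. In our examples the
multiplier is unique up to a factor, its measure is Lebesgue measure, and the sharper inclusion
fails at almost every time.
\end{abstract}

\maketitle

\section{Introduction}

This paper examines how far one conclusion of the nonsmooth maximum principle can be sharpened.
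The setting is the problem
$$(P)\quad
\left\{
\begin{array}{l}
\text{Minimize } l(x(0),x(1))+\displaystyle\int_0^1L(t,x(t),u(t))\,dt\\
\text{subject to}\\
\quad\dot x(t)=f(t,x(t),u(t))\quad\text{a.e. }t\in[0,1]\\[1mm]
\quad h(t,x(t))\le0\quad\text{for all }t\in[0,1]\\[1mm]
\quad (x(t),u(t))\in S(t)\quad\text{a.e. }t\in[0,1]\\[1mm]
\quad (x(0),x(1))\in E,
\end{array}
\right.
$$
with absolutely continuous states $x\colon[0,1]\to\R^n$ and measurable controls
$u\colon[0,1]\to\R^m$. Throughout, $f$, $L$ and $S$ are Lebesgue--Borel measurable, $E$ is
closed and $l$ is locally Lipschitz. A process is admissible when it meets the constraints and
has finite cost. An admissible process $(\xb,\ub)$ is a \emph{strong local minimum} when no
admissible process with state uniformly close enough to $\xb$ has lower cost.

Biswas and de Pinho \cite{BdP11} obtained a maximum principle for $(P)$, with $L=0$ and convex
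velocity sets, by joining the penalization method of \cite{VP82} to the treatment of mixed
constraints in \cite{CdP10}. The state constraint contributes a measure $\mu$ and a function
$\gamma$ such that $\gamma(t)\in\bar\partial_xh(t,\xb(t))$ for $\mu$-almost every $t$, where
\begin{equation}\label{bar}
\bar\partial_xh(t,x):=\co\{\lim\gamma_i:\ \gamma_i\in\partial^C_xh(t_i,x_i),\ (t_i,x_i)\to(t,x)\}.
\end{equation}
This set collects gradients from neighbouring times. It would be better to know that
\begin{equation}\label{frozen}
\gamma(t)\in\partial^C_xh(t,\xb(t))\quad\text{for $\mu$-a.e. }t\in(0,1),
\end{equation}
which says that the reaction at time $t$ is normal to the constraint in force at time $t$.

The limit in time is a lasting feature of the theory. The smaller hybrid subdifferential
$\partial^>_xh$, used in \cite{Cla83,Vin00,BdP12,BdPV16,BV24}, discards points where $h\le0$
but keeps this limit. It also occurs in Clarke's formula for pointwise maxima
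\cite[Section 2.8]{Cla83}, and we claim no novelty for the bare fact that it cannot always be
omitted. The usual ways to omit it ask for regularity in $x$, such as convexity, a jointly
continuous gradient or, for supremum functions, the equicontinuous subdifferentiability of
\cite{MN13}. These restrict the very nonsmoothness that the theory is meant to admit. On the
other hand, the limit is harmless for every Lipschitz $h$ that does not depend on $t$. One may
therefore expect enough regularity in $t$ to give \eqref{frozen}. One may also expect any
failure to be confined to a negligible set of times. We know of no earlier work that settles
either point.

We show that under the hypotheses of \cite{BdP11} both expectations are wrong. Given any
positive bounds on the time derivatives of $h$, of all orders, there is a problem obeying them
for which $\mu$ must be a positive multiple of Lebesgue measure and the inclusion in
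\eqref{frozen} fails almost everywhere (Theorem \ref{T1}).

We then find the exact threshold for a class of regular problems (Theorem \ref{T2}). In this
class the dynamics are $y^{(k)}=u$, the integrand is $C^{1,1}$, the mixed constraints are
inactive, and the state constraint acts on $y$ and satisfies a constraint qualification. The
threshold is an integral condition of Osgood type. For $k=1$, for instance, a modulus of
continuity $\delta\log^2(1/\delta)$ for $\partial_th$ gives \eqref{frozen} after a
renormalization of $\mu$, whereas $\delta\log^{b}(1/\delta)$ does not for any $b>2$.

The examples are built from obstacles of all small sizes, each present only briefly around the
times of a fine grid. At almost every instant they are invisible to first order, yet an arc
cannot profit by slipping between them. The converse rests on a lemma about the gaps in a set
that carries a measure.

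\section{Preliminaries}

We write $\B$ for the closed Euclidean unit ball, $d_K$ for the distance to a set $K$, $|J|$ for
the Lebesgue measure of $J\subset\R$ and $\|\cdot\|_r$ for the norm of $L^r(0,1)$. Measures are
finite Borel measures on $[0,1]$. They are nonnegative unless called signed, and $\nu^+$, $\nu^-$
are the two parts of a signed measure $\nu$. The exponent $1/2k$ means $1/(2k)$.

The symbols $\partial^C$, $N^C$ and $\partial^L$, $N^L$ stand for the Clarke and the limiting
subdifferentials and normal cones (see \cite{Cla83,Vin00}). The support function of
$\partial^C_xh(t,x)$ is
$$h^\circ(t,x;e)=\limsup_{x'\to x,\ s\downarrow0}\frac{h(t,x'+se)-h(t,x')}{s}.$$
Every constraint function in this paper satisfies the following hypothesis.
\begin{itemize}
\item[\textbf{[H]}] $h(\cdot,x)$ is continuous for each $x$, and $h(t,\cdot)$ is Lipschitz with
a constant $k_h>0$ independent of $t$.
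\end{itemize}
Then $h$ is continuous and $\bar\partial_xh$ has closed graph. Its values are compact and convex,
and $\partial^C_xh\subset\bar\partial_xh\subset k_h\B$. Using $\partial_x^L$ in \eqref{bar} gives
the same set.

A \emph{modulus} is a continuous, concave, nondecreasing function
$\sigma\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Given a modulus and an
integer $k\ge1$, put
$$\Omega(\delta):=\delta^{2k-1}\sigma(\delta).$$
This is an increasing bijection of $[0,\infty)$. Since $\sigma(\delta)/\delta$ is nonincreasing,
\begin{equation}\label{scale}
\Omega(c\delta)\le c\,\Omega(\delta)\quad(0\le c\le1),\qquad
\Omega(c\delta)\le c^{2k}\Omega(\delta)\quad(c\ge1).
\end{equation}
The integral condition announced above is
\begin{equation}\label{osgood}
\int_0^1\Omega(\delta)^{-1/2k}\,d\delta=\infty.
\end{equation}

\section{Auxiliary Results}

A \emph{multiplier} for an admissible process $(\xb,\ub)$ consists of a number $\lambda_0\ge0$,
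an absolutely continuous function $p$, a measure $\mu$ and a Borel function $\gamma$ such that,
with $H=\langle q(t),f\rangle-\lambda_0L$,
\begin{itemize}
\item[(i)] $\lambda_0+\|p\|_\infty+\mu([0,1])>0$,
\item[(ii)] $(-\dot p(t),0)\in\partial^C_{x,u}H(t,\xb(t),\ub(t))-N^C_{S(t)}(\xb(t),\ub(t))$ a.e.,
\item[(iii)] $\ub(t)$ maximizes $H(t,\xb(t),\cdot)$ over $\{u:(\xb(t),u)\in S(t)\}$ a.e.,
\item[(iv)] $(p(0),-q(1))\in N^L_E(\xb(0),\xb(1))+\lambda_0\partial^Ll(\xb(0),\xb(1))$,
\item[(v)] $\gamma(t)\in\bar\partial_xh(t,\xb(t))$ $\mu$-a.e.,
\item[(vi)] $\supp\mu\subset\{t:h(t,\xb(t))=0\}$.
\end{itemize}
Here $q(t)=p(t)+\int_{[0,t)}\gamma\,d\mu$ for $t<1$ and $q(1)=p(1)+\int_{[0,1]}\gamma\,d\mu$.
The result whose sharpness we study is the following.

\begin{theorem}[{\cite[Theorem 4.1]{BdP11}}]\label{source}
Let $(\xb,\ub)$ be a strong local minimum for $(P)$ with $L=0$, and assume \emph{[H]}. Put
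$S(t,x)=\{u:(x,u)\in S(t)\}$ and assume that the sets $f(t,x,S(t,x))$ are convex. Assume also
that, for $x$ in a tube about $\xb$, the function $f(t,\cdot,\cdot)$ is Lipschitz uniformly in
$t$, the set $S(t)$ is closed and integrably bounded, its proximal normals $(\alpha,\beta)$
satisfy $|\alpha|\le k_S|\beta|$ for a constant $k_S$, and $S(t,\cdot)$ is lower semicontinuous.
Then $(\xb,\ub)$ has a multiplier.
\end{theorem}

We shall use two classical inequalities. Markov's inequality \cite[Chapter 4]{DL93} states that
a polynomial $P$ of degree at most $N$ satisfies
$\max_J|P'|\le2N^2|J|^{-1}\max_J|P|$ on every compact interval $J$. The Gagliardo--Nirenberg
inequality \cite{Nir59} gives, for $y\in W^{k,2}(0,1)$ and $\alpha=2k/(2k-1)$,
$$\|\dot y\|_\alpha\le C\|y\|_1^{1-1/k}\|y^{(k)}\|_2^{1/k}+C\|y\|_1.$$
(For $k=1$ this is trivial.) Raising to the power $\alpha$ and using Young's inequality, we
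obtain $\kappa>0$, depending only on $k$, such that for $\R^2$-valued $y$
\begin{equation}\label{GN}
\kappa\int_0^1|\dot y|^\alpha\,dt\le\frac16\int_0^1|y|\,dt+\int_0^1|y^{(k)}|^2\,dt
\qquad\text{whenever }\|y\|_\infty\le1.
\end{equation}

The next lemma is the only place where the divergence \eqref{osgood} is used. Its proof borrows
from differentiability theory (see, for example, \cite{Pre90}) the idea that a function is
nearly affine on an interval where its slope is nearly maximal.

\begin{lemma}\label{gaps}
Assume \eqref{osgood}. Let $K\subset(0,1)$ be compact. Let $\nu$ be a signed measure such that
$\nu^+$ is nonzero, is carried by $K$, and satisfies $\nu^+(J)\le C\sigma(|J|)$ for all intervals
$J$. Then for each $\eps'>0$ there is an interval $I=(t_1,t_2)$ with $t_1,t_2\in K$ and
$\nu(I)>0$ such that, with
$$\ell=|I|,\qquad\theta=\nu(I)/\ell,\qquad w(t)=\theta(t-t_1)^k(t_2-t)^k,$$
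we have
\begin{equation}\label{two}
\Omega(d_K(t))\le\eps'w(t)\ \text{ on }I,\qquad\int_Iw\,d\nu\ge c_k\theta^2\ell^{2k+1}.
\end{equation}
Here $c_k=\frac12\int_0^1s^k(1-s)^k\,ds$.
\end{lemma}

\begin{proof}
We may normalize $\sigma(1)=1$. Put $D(\tau)=\Omega^{-1}(\tau^{2k})$ and $g(\tau)=D(\tau)/\tau$.
With $D=D(\tau)$,
$$g(\tau)^{-2k}=\sigma(D)/D,\qquad(g(\tau)/\tau)^{-k}=D^{k-1}\sigma(D).$$
So $g$ is nondecreasing and $g(\tau)/\tau$ is nonincreasing. For $\tau\le1$ we have
$\Omega(\tau)\ge\tau^{2k}$, hence $D(\tau)\le\tau$ and
\begin{equation}\label{sg}
\sigma(\tau)/\tau\le g(\tau)^{-2k}.
\end{equation}
Let $G(\delta)=\int_\delta^1g(\tau)\,d\tau/\tau$. By Fubini's theorem and \eqref{osgood},
$$G(0+)=\int_0^1D(\tau)\tau^{-2}\,d\tau=\int_0^1\big(\Omega(\delta)^{-1/2k}-1\big)\,d\delta=\infty.$$

\emph{Choice of $I$.} For $0<\eps\le1$ we minimize
$$\big(|J|/\nu(J)\big)^{1/2k}+\eps G(|J|)$$
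over the open intervals $J\subset(0,1)$ with $\nu(J)>0$. Such intervals exist, since otherwise
regularity would give $\nu\le0$ on $(0,1)$. Along a minimizing sequence $|J|$ stays away from
$0$, because $G(0+)=\infty$, and then so does $\nu(J)$. Since $\nu^+$ has no atoms, Fatou's lemma
for $\nu^-$ shows that $\nu(J)$ is upper semicontinuous in the endpoints of $J$. Thus a
minimizer $I=(t_1,t_2)$ exists. We show that it has the required properties when $\eps$ is small.

Comparison with one fixed interval gives $\theta\ge\theta_0$, where $\theta_0>0$ does not depend
on $\eps$. Put
$$\beta=\eps\theta^{1/2k},\qquad a(\delta)=\beta\int_\delta^\ell g(\tau)\frac{d\tau}{\tau}
\quad(0<\delta\le\ell).$$
From $\theta\le C\sigma(\ell)/\ell$, \eqref{sg} and the monotonicity of $g$ we get
\begin{equation}\label{small}
\beta g(\ell)\le C^{1/2k}\eps,\qquad a(\delta)\le\beta g(\ell)\log(\ell/\delta),\qquad
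(\ell-\delta)\,a(\ell-\delta)\le\beta g(\ell)\delta.
\end{equation}
Let $J\subset I$ be an open interval of length $\delta$. Minimality yields
\begin{equation}\label{sub}
a(\delta)\le\frac1{4k}\quad\Longrightarrow\quad
\nu(J)\le\theta\delta(1-a(\delta))^{-2k}\le\theta\delta\,(1+4k\,a(\delta)).
\end{equation}

\emph{The endpoints.} If $t_1\notin K$, then for small $\delta>0$
$$\theta\ell\le\nu((t_1+\delta,t_2))\le\theta\big(\ell-\delta+4k\beta g(\ell)\delta\big).$$
By \eqref{small} this is impossible when $4kC^{1/2k}\eps<1$. So $t_1\in K$, and likewise
$t_2\in K$.

\emph{The first estimate.} Let $t\in I$. By symmetry we may assume that
$\delta:=t-t_1\le\ell/2$. Put $d=\min\{d_K(t),\delta/2\}$. Since $t_1\in K$, we have
$d_K(t)\le2d$. We claim that
\begin{equation}\label{gap}
d\le4k\delta\big(a(\delta/2)+\beta g(\ell)\big).
\end{equation}
This is obvious if $a(\delta/2)>1/(4k)$. Otherwise \eqref{sub} applies to both $(t_1,t-d)$ and
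$(t,t_2)$. The interval $[t-d,t]$ meets $K$ in at most one point, so its $\nu$-measure is
nonpositive. Hence
$$\theta\ell\le\nu((t_1,t-d))+\nu((t,t_2))
\le\theta\big(\ell-d+4k\delta\,a(\delta/2)+4k\beta g(\ell)\delta\big),$$
which is \eqref{gap}.

Let $r=\sqrt{\delta\ell}$, so that $\ell/r=r/\delta$. Since $g(\tau)\le g(r)\max\{1,\tau/r\}$,
$$g(\ell)\le g(r)\frac r\delta,\qquad
a(\delta/2)\le\beta g(r)\Big(\log\frac{2r}\delta+\frac\ell r\Big)\le2\beta g(r)\frac r\delta.$$
Thus $d_K(t)\le24k\beta D(r)$. Write $24k\beta=c\,(\theta/\theta_0)^{1/2k}$, where
$c=24k\eps\theta_0^{1/2k}$ is at most $1$ for small $\eps$. By \eqref{scale},
$$\Omega(d_K(t))\le c\,\frac\theta{\theta_0}\,r^{2k}=\frac c{\theta_0}\,\theta\delta^k\ell^k
\le\frac{2^kc}{\theta_0}\,w(t).$$
This gives the first part of \eqref{two} for small $\eps$.

\emph{The second estimate.} Let $J\subset I$ be an open interval of length $\delta$. If
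$a(\delta)\le1/(4k)$, then \eqref{small} and \eqref{sub} give
$\nu(J)-\theta\delta\le4kC^{1/2k}\eps\theta\ell$. If $a(\delta)>1/(4k)$, then \eqref{sg} and the
middle inequality in \eqref{small} give
$$\nu(J)\le C\sigma(\ell)\le C\ell g(\ell)^{-2k}\le C\theta\ell\big(4k\eps\log(\ell/\delta)\big)^{2k}.$$
In both cases
$$\nu(J)-\theta\delta\le\omega(\delta):=C'\eps\theta\ell\big(1+\log^{2k}(\ell/\delta)\big),$$
where $C'$ depends only on $C$ and $k$. Put $\Delta(t)=\nu((t_1,t))-\theta(t-t_1)$. We apply the
last bound to $(t_1,t)$ and to $(t,t_2)$. As $\nu(\{t\})\le0$, we find
$-\omega(t_2-t)\le\Delta(t)\le\omega(t-t_1)$. Therefore
$\int_I|\Delta|\,dt\le C''\eps\theta\ell^2$, with $C''$ depending only on $C$ and $k$. Since
$|\dot w|\le2k\theta\ell^{2k-1}$, integration by parts gives
$$\int_Iw\,d\nu=\theta\int_Iw\,dt-\int_I\dot w\,\Delta\,dt\ge(2c_k-2kC''\eps)\,\theta^2\ell^{2k+1}.$$
The second part of \eqref{two} follows for small $\eps$.
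\end{proof}

\section{The Limit in Time}

All our examples have the following form, with $y=(\xi,\zeta)\in\R^2$, state
$x=(y,\dot y,\dots,y^{(k-1)})$ and free endpoints:
$$(Q_k)\quad
\left\{
\begin{array}{l}
\text{Minimize }\displaystyle\int_0^1\big(\Lambda(|u(t)|)-\xi(t)-\zeta(t)\big)\,dt\\
\text{subject to}\\
\quad y^{(k)}(t)=u(t),\quad|u(t)|\le1\quad\text{a.e. }t\in[0,1]\\[1mm]
\quad h(t,y(t))\le0\quad\text{for all }t\in[0,1].
\end{array}
\right.
$$
The function $\Lambda\colon[0,\infty)\to[0,\infty)$ is convex, increasing and $C^1$, with
$\Lambda(0)=\Lambda'(0)=0$. When $h$ depends on $x$ only through $y$, we identify $\gamma$ with
its $y$-component. We call $(Q_k)$ \emph{oblique} if it has these four properties.
\begin{itemize}
\item[(O1)] $h$ is Lipschitz in $(t,y)$, $h-\zeta$ does not depend on $\zeta$, and $h(t,0)=0$.
\item[(O2)] The zero process is a strict strong local minimum.
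\item[(O3)] The zero process has exactly one multiplier, up to a positive factor and null sets.
For it, $\lambda_0=1$, $\mu$ is Lebesgue measure and $\gamma\equiv(1,1)$.
\item[(O4)] For almost every $t$, $h(t,\cdot)$ is $C^1$ and $\nabla_yh(t,0)=(0,1)$.
\end{itemize}
In an oblique problem no multiplier satisfies \eqref{frozen}. At almost every time $\gamma(t)$
is not even parallel to the gradient of the constraint.

Our first theorem concerns the whole class of problems covered by Theorem \ref{source}. Given
numbers $M_1,M_2,\ldots\ge0$, consider the hypothesis
\begin{itemize}
\item[{$\mathbf{[H_M]}$}] $h(\cdot,x)$ is $C^\infty$ and $|\partial_t^ih(t,x)|\le M_i$ for all
$i\ge1$ and all $(t,x)$.
\end{itemize}

\begin{theorem}\label{T1}
\emph{(a)} If some $M_i$ is zero, then \emph{[H]} and $[\mathrm H_M]$ imply
$\bar\partial_xh=\partial^C_xh$, so that every multiplier satisfies \eqref{frozen}.

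\emph{(b)} If every $M_i$ is positive, then there are $\Lambda$ and $h$, with $h$ satisfying
$[\mathrm H_M]$, for which $(Q_1)$ is oblique.
\end{theorem}

In part (b) the integrand is only required to be $C^1$. With a smoother integrand a finite
threshold appears. Fix $k\ge1$ and a modulus $\sigma$, and consider three more hypotheses.
\begin{itemize}
\item[{$\mathbf{[R_k]}$}] The state is $x=(x_1,\dots,x_k)\in(\R^m)^k$,
$f=(x_2,\dots,x_k,u)$, and $h$ depends only on $t$ and $y=x_1$. For some $\eps>0$ and almost
every $t$, the ball $(\xb(t),\ub(t))+\eps\B$ lies in $S(t)$, and on it $L(t,\cdot,\cdot)$ has a
gradient that is bounded and Lipschitz, uniformly in $t$.
\item[\textbf{[CQ]}] $0\notin\bar\partial_xh(t,\xb(t))$ whenever $h(t,\xb(t))=0$.
\item[{$\mathbf{[H_\sigma]}$}] $h(\cdot,x)$ is $C^{2k-1}$, and there is a constant $c_h$ such
that, for all $t$, $t'$ and $x$,
$$|\partial_t^{2k-1}h(t,x)-\partial_t^{2k-1}h(t',x)|\le c_h\,\sigma(|t-t'|).$$
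\end{itemize}
If [CQ] fails, then (i)--(vi) hold trivially, with a Dirac measure and $\gamma=0$.

Our main result is the following dichotomy.

\begin{theorem}\label{T2}
\emph{(a)} Suppose that \eqref{osgood} holds. Let $(\xb,\ub)$ be a strong local minimum for
$(P)$, and assume \emph{[H]}, $[\mathrm R_k]$, \emph{[CQ]} and $[\mathrm H_\sigma]$. Then for
every multiplier $(\lambda_0,p,\mu,\gamma)$ there is a Borel function $c$, lying between two
positive constants, such that $(\lambda_0,p,c\mu,\gamma/c)$ is a multiplier satisfying
\eqref{frozen}.

\emph{(b)} Suppose that \eqref{osgood} fails. Then there is $h$ satisfying $[\mathrm H_\sigma]$
for which $(Q_k)$, with $\Lambda(v)=v^2$, is oblique. This problem satisfies \emph{[H]},
$[\mathrm R_k]$ and \emph{[CQ]} at the zero process. Moreover, for almost every $t$ we have
$h(t,y)=\zeta$ on a neighbourhood of $y=0$ that depends on $t$.
\end{theorem}

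\begin{remark}
If $\sigma(\delta)=\delta\log^b(1/\delta)$ near $0$, with $b\ge0$, then \eqref{osgood} holds
exactly when $b\le2k$. It fails for $\sigma(\delta)=\delta^b$ with $0<b<1$. So for the problems
of Theorem \ref{T2} a bounded time derivative of order $2k$ is enough, and no H\"older class of
lower order is.
\end{remark}

\begin{remark}\label{forms}
Every oblique problem can be put in the exact form treated in \cite{BdP11}. One minimizes $z(1)$,
where $\dot z=v-\xi-\zeta$, $z(0)=0$, and $(u,v)$ ranges over the compact convex set
$$U=\{(u,v):|u|\le1,\ \Lambda(|u|)\le v\le\Lambda(1)\}.$$
The dynamics are then linear and $S(t)=\R^{2k+1}\times U$, so all the hypotheses of Theorem
\ref{source} hold.

One can also write $(Q_k)$ as a first order problem $\dot x=(u_1,\dots,u_k)$ in $\R^{2k}$ with
the linear mixed constraints $u_i=x_{i+1}$, $i<k$, for which $k_S=1$. Neither reformulation
changes $\mu$ or $\gamma$ (see Section \ref{last}). Thus, once active linear mixed constraints
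are allowed, no finite number of time derivatives gives \eqref{frozen} in all dimensions, even
for a quadratic cost. This is why $[\mathrm R_k]$ asks that the mixed constraints be inactive.
\end{remark}

\begin{remark}
In Theorem \ref{T2}(b) the constraint set is, at almost every time, a half-plane near the
optimal state. So nothing is gained by putting another of the usual subdifferentials of
$h(t,\cdot)$, or a normal cone to $\{y:h(t,y)\le0\}$, in \eqref{frozen}.
\end{remark}

Part (a) of Theorem \ref{T2} will follow from a statement about arcs alone. Let
$\yb\colon[0,1]\to\R^m$ be continuous, with $h(t,\yb(t))\le0$ for all $t$. A \emph{feasible
variation} is a function $\phi\in W^{k,\infty}([0,1];\R^m)$, with compact support in $(0,1)$,
such that $h(t,\yb(t)+\phi(t))\le0$ for all $t$.

\begin{proposition}\label{core}
Assume \eqref{osgood}, and let $h(t,y)$ satisfy \emph{[H]} and $[\mathrm H_\sigma]$. Let $\mu$ be
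a measure with $0\notin\bar\partial_yh(t,\yb(t))$ for $t\in\supp\mu$, and let $\gamma$ be a Borel
function with $|\gamma|\le k_h$. Suppose that there are $C_0,\eps_0>0$ such that
\begin{equation}\label{prox}
\int\langle\gamma,\phi\rangle\,d\mu\le C_0\int_0^1|\phi^{(k)}|^2\,dt
\end{equation}
for every feasible variation with $\|\phi^{(k)}\|_\infty\le\eps_0$. Then, for $\mu$-almost every
$t\in(0,1)$, $\gamma(t)$ lies in the cone generated by $\partial^C_yh(t,\yb(t))$.
\end{proposition}

\section{Proof of Proposition \ref{core}}

We argue in four steps.

\medskip
\noindent\textbf{Step 1:} \emph{Reduce to a fixed direction.}

Let $t\in(0,1)\cap\supp\mu$ be a time at which the conclusion fails. The compact convex set
$\partial^C_yh(t,\yb(t))$ omits $0$. So it generates a closed convex cone, and
$h^\circ(t,\yb(t);e')<0$ for some $e'$. We separate $\gamma(t)$ from the cone and add a small
multiple of $e'$ to the separating vector. This gives a unit vector $e$ with
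$$h^\circ(t,\yb(t);e)<0<\langle\gamma(t),e\rangle.$$
Both inequalities are strict, so $e$ may be taken from a fixed countable dense subset of the
sphere. For such $e$ and rational $\eta>0$, let $A$ be the closed set of times $t$ such that
$$h(t,y+se)-h(t,y)\le-2\eta s\qquad\text{for all }y\in\yb(t)+\eta\B,\ 0\le s\le\eta,$$
and let
$$Z=\{t\in A\cap(0,1)\cap\supp\mu:\ \langle\gamma(t),e\rangle\ge\eta\}.$$
These countably many Borel sets $Z$ cover the times in question. We fix $e$ and $\eta$ and prove
that $\mu(Z)=0$.

\medskip
\noindent\textbf{Step 2:} \emph{Carry the descent property to nearby times.}

We claim that there are $C_1,\delta_1>0$ such that
\begin{equation}\label{descent}
h(t,\yb(t)+se)\le-\eta s+C_1\Omega(|t-t'|)
\end{equation}
whenever $t'\in A$, $t\in[0,1]$, $|t-t'|\le\delta_1$ and $0\le s\le\eta$.

Let $M=8k^2\max\{1,k_h/\eta\}$. Choose $\delta_1\le1/M$ so that $|t-t'|\le\delta_1$ implies
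$|\yb(t)-\yb(t')|\le\eta$. The claim is clear for $t=t'$, so let $d=|t-t'|>0$. The function
$$\varphi(\tau)=h(\tau,\yb(t)+se)-h(\tau,\yb(t))$$
satisfies $|\varphi|\le k_hs$ and $\varphi(t')\le-2\eta s$. Let $P$ be its Taylor polynomial of
degree $2k-1$ at $t'$, and let $J\subset[0,1]$ be a compact interval of length $Md$ containing
$t$ and $t'$. By $[\mathrm H_\sigma]$ and \eqref{scale},
$$|\varphi-P|\le R:=2c_hM^{2k}\Omega(d)\quad\text{on }J.$$
Markov's inequality gives $|P(t)-P(t')|\le8k^2M^{-1}(k_hs+R)\le\eta s+R$. Hence
$\varphi(t)\le-\eta s+2R$. Since $h(t,\yb(t))\le0$, this proves \eqref{descent}.

\medskip
\noindent\textbf{Step 3:} \emph{Bound the concentration of $\mu$.}

For $t_0\in Z$ write $I_\rho=[t_0-\rho,t_0+\rho]$. We show that
\begin{equation}\label{density}
\sup_{0<\rho\le1}\mu(I_\rho)/\sigma(\rho)<\infty\qquad\text{for $\mu$-a.e. }t_0\in Z.
\end{equation}
By the differentiation theorem for Radon measures \cite[Chapter 2]{Mat95}, it suffices to
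consider $t_0$ such that $\int_{I_\rho}|\gamma-\gamma(t_0)|\,d\mu=o(\mu(I_\rho))$ as $\rho\to0$.

Suppose that the supremum is infinite at such a point. Since $\sigma(3\rho)\le3\sigma(\rho)$, the
ratio is unbounded along the radii $3^{-i}$. Keep only the radii at which it exceeds all its
earlier values. Along these,
\begin{equation}\label{radii}
\rho\to0,\qquad\mu(I_{3\rho})\le3\mu(I_\rho),\qquad\mu(I_\rho)/\sigma(\rho)\to\infty.
\end{equation}

As $0\notin\bar\partial_yh(t_0,\yb(t_0))$, some vector $e_0$ has scalar product at most $-2$ with
every element of this set. By \eqref{bar} and the mean value theorem,
\begin{equation}\label{inward}
h(t,y+se_0)\le h(t,y)-s
\end{equation}
for $(t,y)$ near $(t_0,\yb(t_0))$ and small $s\ge0$. For $i=1,2$ fix a smooth function
$\chi_i\colon\R\to[0,1]$ that equals $1$ on $[-i,i]$ and vanishes outside $[-i-1,i+1]$. Put
$B=(2+3C_1k_h|e_0|)/\eta$ and
$$\phi(t)=\Omega(2\rho)\Big[B\,\chi_1\Big(\frac{t-t_0}\rho\Big)e
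+C_1\,\chi_2\Big(\frac{t-t_0}\rho\Big)e_0\Big].$$
For small $\rho$ this is a feasible variation. Indeed, on $I_{2\rho}$ the first term leaves $h$
at most $C_1\Omega(2\rho)$, by \eqref{descent} with $t'=t_0$, and the second term lowers it by
at least that amount, by \eqref{inward}. Outside $I_{2\rho}$ only the second term is present.

Moreover $\|\phi^{(k)}\|_\infty=O(\rho^{k-1}\sigma(\rho))\to0$ and
$\int|\phi^{(k)}|^2\,dt=O(\Omega(2\rho)\sigma(\rho))$. On the other hand, for small $\rho$ as in
\eqref{radii},
$$\int\langle\gamma,\phi\rangle\,d\mu
\ge\Omega(2\rho)\,\mu(I_\rho)\big(B\eta-o(1)-3C_1k_h|e_0|\big)\ge\Omega(2\rho)\,\mu(I_\rho).$$
Now \eqref{prox} gives $\mu(I_\rho)=O(\sigma(\rho))$, contrary to \eqref{radii}. This proves
\eqref{density}.

\medskip
\noindent\textbf{Step 4:} \emph{Construct a variation that clears the gaps.}

Suppose that $\mu(Z)>0$. By \eqref{density} and inner regularity there is a compact set
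$K\subset Z$, of diameter at most $\delta_1$ and with $\mu(K)>0$, on which the supremum in
\eqref{density} is at most a constant $C$. Then $\mu(J\cap K)\le C\sigma(|J|)$ for all intervals
$J$. The signed measure
$$\nu=\mu|_K-(k_h/\eta)\,\mu|_{[0,1]\setminus K}$$
satisfies the hypotheses of Lemma \ref{gaps}, and $\langle\gamma,e\rangle\mu\ge\eta\nu$.

Let $C_k$ be the maximum on $[0,1]$ of the absolute value of the $k$th derivative of
$s^k(1-s)^k$. Choose $s_0>0$ so small that
$$s_0\,\mu([0,1])\le\eta,\qquad s_0C_k\,\mu([0,1])\le\eps_0,\qquad s_0C_0C_k^2<\eta c_k.$$
Apply Lemma \ref{gaps} with $\eps'=\eta s_0/C_1$, and let $\phi=s_0we$ on $I$ and $\phi=0$
elsewhere. Then $\phi\in W^{k,\infty}$, and its support lies in $(0,1)$. Since
$\theta\ell\le\mu([0,1])$ and $\ell\le1$, we have
$$0\le s_0w\le\eta,\qquad|\phi^{(k)}|\le s_0C_k\theta\ell^k\le\eps_0.$$
For $t\in I$ we have $d_K(t)\le\delta_1$, so \eqref{descent} and \eqref{two} give
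$$h(t,\yb(t)+\phi(t))\le-\eta s_0w(t)+C_1\Omega(d_K(t))\le0.$$
Thus $\phi$ is a feasible variation. By \eqref{two} and \eqref{prox},
$$\eta s_0c_k\theta^2\ell^{2k+1}\le\int\langle\gamma,\phi\rangle\,d\mu
\le C_0s_0^2C_k^2\theta^2\ell^{2k+1}.$$
This contradicts the choice of $s_0$. Hence $\mu(Z)=0$. \qed

\begin{remark}
Steps 1--3 do not use \eqref{osgood}. So, for any modulus, the conclusion of Proposition
\ref{core} holds at every atom of $\mu$ in $(0,1)$. No example based on an interior jump of the
costate could therefore establish the necessity of \eqref{osgood}.
\end{remark}

\section{Proofs of Theorems \ref{T1} and \ref{T2}}\label{last}

We prove the two parts (a) first and then construct the examples.

\medskip
\noindent\textbf{Step 1:} \emph{Prove Theorem \ref{T1}(a).}

If $M_i=0$, then $h(\cdot,x)$ is a polynomial of degree less than $i$. By Lagrange interpolation
its coefficients are Lipschitz in $x$. Hence $h(t',\cdot)-h(t,\cdot)$ has Lipschitz constant at
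most $C|t'-t|$, and
$$\partial^C_xh(t',x')\subset\partial^C_xh(t,x')+C|t'-t|\,\B.$$
Since $\partial^C_xh(t,\cdot)$ has closed graph and convex values, $\bar\partial_xh=\partial^C_xh$.

\medskip
\noindent\textbf{Step 2:} \emph{Prove Theorem \ref{T2}(a).}

Write $\yb=\xb_1$. Under $[\mathrm R_k]$, condition (ii) reads
\begin{equation}\label{adj}
\dot p_1=\lambda_0L_{x_1},\qquad\dot p_i=\lambda_0L_{x_i}-q_{i-1}\quad(2\le i\le k),\qquad
q_k=\lambda_0L_u\quad\text{a.e.},
\end{equation}
with the gradients of $L$ taken along $(\xb,\ub)$. Let $\phi$ be a feasible variation and put
$\Phi=(\phi,\dots,\phi^{(k-1)})$. From
$\int\langle\Phi,dq\rangle+\int\langle q,\dot\Phi\rangle\,dt=0$ and \eqref{adj} we get
$$\int\langle\gamma,\phi\rangle\,d\mu
=-\lambda_0\int_0^1\big(\langle L_x,\Phi\rangle+\langle L_u,\phi^{(k)}\rangle\big)\,dt.$$
Note that $\|\phi^{(i)}\|_r\le\|\phi^{(k)}\|_r$ for $i\le k$ and $r=2,\infty$. So, when
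$\|\phi^{(k)}\|_\infty$ is small, the process $(\xb+\Phi,\ub+\phi^{(k)})$ is admissible, has the
same endpoints as $(\xb,\ub)$, and costs no less. As the gradient of $L$ is Lipschitz, the last
integral is then at least $-C\int|\phi^{(k)}|^2\,dt$. Thus \eqref{prox} holds, and by (vi) and
[CQ] Proposition \ref{core} applies.

By [CQ] and compactness there is $c_0>0$ such that, for $t\in\supp\mu$, all elements of
$\bar\partial_yh(t,\yb(t))$ have norm in $[c_0,k_h]$. Hence for $\mu$-almost every $t\in(0,1)$ the
numbers $c>0$ with $\gamma(t)/c\in\partial^C_yh(t,\yb(t))$ form a nonempty closed subinterval of
$[c_0/k_h,k_h/c_0]$. Its least element is
$$c(t)=\sup\big\{\langle\gamma(t),e\rangle/h^\circ(t,\yb(t);e):\
e\in\mathbb Q^m,\ h^\circ(t,\yb(t);e)>0\big\}.$$
This is a Borel function, since $t\mapsto h^\circ(t,\yb(t);e)$ is a decreasing limit of lower
semicontinuous functions. Put $c=1$ at $0$, at $1$ and on a Borel $\mu$-null set containing the
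exceptional times. Passing to $(c\mu,\gamma/c)$ changes neither $q$ nor the support of the
measure, so (i)--(vi) persist, and \eqref{frozen} holds.

\medskip
\noindent\textbf{Step 3:} \emph{Define a family of constraints.}

Fix an even smooth function $\psi\colon\R\to[0,3]$ with $\psi(\xi)=3$ for $1/4\le|\xi|\le2$ and
$\psi(\xi)=0$ unless $1/8<|\xi|<4$. Let $s_j=2^{-j}$. Suppose we are given an integer $j_0\ge0$
and, for $j\ge j_0$, positive integers $N_j\to\infty$ and smooth functions
$b_j\colon[0,1]\to[0,2]$ such that
\begin{equation}\label{b}
b_j(i/N_j)\ge1\ \ (0\le i\le N_j),\qquad b_j\to0\ \text{ a.e.},\qquad
\sup_js_j\|\dot b_j\|_\infty<\infty.
\end{equation}
Define
\begin{equation}\label{h}
h(t,\xi,\zeta)=\zeta+\sum_{j\ge j_0}s_j\,b_j(t)\,\psi(\xi/s_j).
\end{equation}
For each $\xi$ at most five terms are nonzero, and the sum is $O(|\xi|)$. For $\xi\ne0$ the sum
is smooth, with bounded derivatives in $t$ and $\xi$. This gives (O1). If $b_j(t)\to0$, its
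$\xi$-derivative tends to $0$ as $\xi\to0$, which gives (O4). Every element of
$\bar\partial_yh$ has second component $1$, so [CQ] holds.

\medskip
\noindent\textbf{Step 4:} \emph{Compute the multipliers.}

For the zero process of $(Q_k)$, conditions (ii) and (iv) read
\begin{equation}\label{adj0}
\dot p_1=-\lambda_0(1,1),\qquad\dot p_i=-q_{i-1}\ \ (2\le i\le k),\qquad q_k=0\ \text{ a.e.},
\end{equation}
and $p(0)=q(1)=0$. The two reformulations in Remark \ref{forms} lead to the same relations. In
the first, the costate of $z$ is the constant $-\lambda_0$, and the normal cone to $U$ at the
origin is $\{0\}\times(-\infty,0]$. In the second, the normals $(\alpha,\beta)$ to $S(t)$ at the
origin are given by $\alpha_1=0$, $\alpha_{i+1}=-\beta_i$ and $\beta_k=0$, and (ii) forces
$\beta=q$.

Since $q_i=p_i$ for $i\ge2$, descending induction in \eqref{adj0} gives $p_i\equiv0$ for $i\ge2$
and $q_1=0$ a.e. Thus
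$$\int_{[0,t)}\gamma\,d\mu=\lambda_0\,t\,(1,1)$$
for almost every $t$, and by left continuity for all $t\in(0,1]$. Together with $q_1(1)=0$ this
shows that $\gamma\mu=\lambda_0(1,1)\,dt$. The second component of $\gamma$ is $1$, so
$\mu=\lambda_0\,dt$. Now (i) forces $\lambda_0>0$, and $\gamma=(1,1)$ a.e.

Conversely these values, with $q\equiv0$, satisfy (i)--(iv) and (vi). To check (v), note that
$h(i/N_j,\pm s_j,0)\ge3s_j$ while $h(i/N_j,0,0)=0$. By the mean value theorem, $h(i/N_j,\cdot)$
has, at points of $s_j\B$, a subgradient with first component at least $3$ and another with first
component at most $-3$. Since $N_j\to\infty$, we obtain $(1,1)\in\bar\partial_yh(t,0)$ for every
$t$. This proves (O3).

\medskip
\noindent\textbf{Step 5:} \emph{Estimate the gain of a feasible arc.}

Let $\Theta\colon[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $\Theta(0)=0$ and
\begin{equation}\label{Theta}
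\Theta(s_jN_j/4)\ge8s_j\qquad(j\ge j_0).
\end{equation}
We claim that every absolutely continuous $y=(\xi,\zeta)$ with $\|y\|_\infty\le s_{j_0}$ and
$h(t,y(t))\le0$ on $[0,1]$ satisfies
\begin{equation}\label{gain}
\int_0^1\Big(\xi+\zeta+\frac{|y|}3\Big)\,dt\le\int_0^1\Theta(|\dot y|)\,dt.
\end{equation}

The constraint implies $\zeta\le0$. For $j\ge j_0$ put
$$F_j=\{t:\ s_j/2<|\xi(t)|\le s_j,\ \zeta(t)>-2|\xi(t)|\},\qquad
T_j=\{t:\ s_j/4\le|\xi(t)|\le2s_j\}.$$
Outside $\bigcup_jF_j$ we have $\zeta\le-2|\xi|$, and the integrand on the left of \eqref{gain}
is nonpositive. On $F_j$ it is at most $2s_j$. So the left side is at most $2\sum_js_j|F_j|$.

Let $J=[i/N_j,(i+1)/N_j]$ contain a time $t\in F_j$. Every point $(\xi',\zeta')$ of the ball
$y(t)+(s_j/4)\B$ has $s_j/4\le|\xi'|\le2s_j$ and $\zeta'>-3s_j$. By \eqref{b} and \eqref{h}, $h$
is positive on this ball at both endpoints of $J$. The arc must therefore leave the ball during
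$J$, and the times it spends in the ball belong to $T_j$. Hence
$\int_{J\cap T_j}|\dot y|\,dt\ge s_j/4$. Jensen's inequality on $J$, applied to the function equal
to $|\dot y|$ on $T_j$ and to $0$ elsewhere, gives
$$\int_{J\cap T_j}\Theta(|\dot y|)\,dt\ge|J|\,\Theta(s_jN_j/4)\ge8s_j|J|.$$
Summing over these intervals $J$, we get $8s_j|F_j|\le\int_{T_j}\Theta(|\dot y|)\,dt$. Each time
lies in at most four of the sets $T_j$, and \eqref{gain} follows.

\medskip
\noindent\textbf{Step 6:} \emph{Prove Theorem \ref{T1}(b).}

By the Weierstrass approximation theorem there is, for each $N\ge1$, a polynomial $P_N$ with
$$0\le P_N\le2\ \text{ on }[0,1],\qquad P_N(i/N)\ge1\ \ (0\le i\le N),\qquad
\int_0^1P_N\,dt\le2^{-N}.$$
The last property implies that $P_N\to0$ a.e. Only finitely many derivatives of $P_N$ are
nonzero, and all the $M_i$ are positive. So we can choose integers $0\le j(1)<j(2)<\cdots$ with
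$$15\,s_{j(N)}\|P_N^{(i)}\|_\infty\le M_i\qquad\text{for all }i,N\ge1.$$
Put $j_0=j(1)$, and let $b_j=P_N$ and $N_j=N$ for $j(N)\le j<j(N+1)$. Then \eqref{b} holds. As
\eqref{h} has at most five nonzero terms and $\psi\le3$, so does $[\mathrm H_M]$.

Let $\vartheta$ satisfy $\vartheta(0)=0$ and $\vartheta(s_j/8)=64/N_j$ for $j\ge j_0$, be affine
between consecutive points $s_j/8$, and be constant beyond $s_{j_0}/8$. It is continuous and
nondecreasing. Put $\Lambda(v)=\Theta(v)=\int_0^v\vartheta$. This function is convex, increasing
and $C^1$, with $\Lambda'(0)=0$, and
$$\Theta(s_jN_j/4)\ge\frac{s_jN_j}8\,\vartheta(s_j/8)=8s_j.$$
By \eqref{gain}, every admissible process of $(Q_1)$ with $\|y\|_\infty\le s_{j_0}$ has cost at
least $\frac13\|y\|_1$. This is (O2), and so $(Q_1)$ is oblique.

\medskip
\noindent\textbf{Step 7:} \emph{Prove Theorem \ref{T2}(b).}

Let $\Theta(v)=\kappa v^\alpha$, with $\kappa$ and $\alpha$ as in \eqref{GN}. Put
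$$N_j=\lceil c_*s_j^{-1/2k}\rceil,\qquad d_j=\Omega^{-1}(s_j),$$
where $\kappa(c_*/4)^\alpha=8$. Since $(1-1/2k)\alpha=1$, condition \eqref{Theta} holds.

By \eqref{scale}, $\Omega(2^{1/2k}d_{j+1})\le2s_{j+1}=s_j$, so $d_{j+1}\le2^{-1/2k}d_j$.
Consequently
$$\int_{d_{j+1}}^{d_j}\Omega(\delta)^{-1/2k}\,d\delta\ge(1-2^{-1/2k})\,d_j\,s_j^{-1/2k}.$$
As \eqref{osgood} fails, $\sum_jN_jd_j<\infty$. Choose $j_0\ge0$ such that $2N_jd_j<1$ for
$j\ge j_0$. Fix a smooth $\chi\colon\R\to[0,1]$ with $\chi(0)=1$ and support in $(-1,1)$, and put
$$b_j(t)=\sum_{i=0}^{N_j}\chi\Big(\frac{t-i/N_j}{d_j}\Big).$$
The terms have disjoint supports, and $b_j$ vanishes on $[0,1]$ outside a set of measure at most
$2N_jd_j$. By the Borel--Cantelli lemma, for almost every $t$ only finitely many $b_j(t)$ are
nonzero. For such $t$ we have $h(t,y)=\zeta$ near $y=0$. Also
$s_j/d_j=d_j^{2k-2}\sigma(d_j)$ is bounded, so \eqref{b} holds.

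Since $s_jd_j^{1-2k}=\sigma(d_j)$ and $\sigma$ is a modulus,
$$s_j\big|b_j^{(2k-1)}(t)-b_j^{(2k-1)}(t')\big|
\le C\sigma(d_j)\min\{1,|t-t'|/d_j\}\le C\sigma(|t-t'|),$$
with $C$ independent of $j$. At most five terms of \eqref{h} are nonzero for each $\xi$, so
$[\mathrm H_\sigma]$ holds. Hypothesis $[\mathrm R_k]$ is clear for $\Lambda(v)=v^2$.

Finally, \eqref{gain} and \eqref{GN} show that every admissible process of $(Q_k)$ with
$\|y\|_\infty\le s_{j_0}$ satisfies
$$\int_0^1\big(|y^{(k)}|^2-\xi-\zeta\big)\,dt\ge\frac16\int_0^1|y|\,dt.$$
This is (O2). Hence $(Q_k)$ is oblique, and both theorems are proved. \qed

\end{document}
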